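# Is the Poisson Equation Necessary? A Short Proof of the Central Limit Theorem for Unified Distributed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unified Distributed SGD (UD-SGD) describes decentralized and federated training by one recursion in which each agent samples data along its own Markov chain. Hu, Ma and Eun obtained a central limit theorem (CLT) for it by solving two parameter-dependent Poisson equations and invoking a general CLT for stochastic approximation. We give a short direct proof that uses neither of these, and no martingale limit theory or stopping times. We evaluate the noise at a slightly outdated iterate, after which one covariance inequality reduces the problem to the textbook CLT for a finite Markov chain. The argument allows longer communication intervals and less smoothness. For the averaged iterate, the original proof uses more smoothness than its statement lists. We show that some of it is necessary, and prove the result under a sharp condition.

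## 1 Introduction

In distributed learning, $N$ agents minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$ without pooling their data. Agent $i$ owns a finite dataset $\mathcal X_i$, and its objective is $f_i(\theta)=\sum_{x\in\mathcal X_i}\pi_i(x)F_i(\theta,x)$. UD-SGD alternates a gradient step with an averaging step:

$$\theta^i_{n+1}=\sum_{j=1}^N \mathbf W_n(i,j)\Big(\theta^j_n-\gamma_{n+1}\nabla F_j(\theta^j_n,X^j_n)\Big).\tag{1}$$

Here $\{X^i_n\}$ is a Markov chain with stationary law $\pi_i$, and $\mathbf W_n$ is doubly stochastic. Different choices of $\{\mathbf W_n\}$ give gossip algorithms, local SGD and partial participation.

The main theorem of Hu, Ma and Eun [1, Theorem 3.3] is a CLT for the network mean $\theta_n=\frac1N\sum_i\theta^i_n$ and for its time average. The limiting covariance has one summand per agent and does not depend on the network. Earlier distributed CLTs include those for gossip [6] and for local SGD [7] under independent sampling.

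**Proofs via the Poisson Equation:** Under Markovian sampling the gradient noise is conditionally biased. The standard remedy is to split it into a martingale difference and remainders by solving a Poisson equation [3]. The proof in [1] solves one such equation for the noise and a second for its conditional covariance. It shows that both solutions are Lipschitz in $\theta$ and carries the consensus error through the remainders. All of this serves to verify the hypotheses of Fort's theorems [2], whose own proofs supply the linearization, the localization and the Gaussian limit. Recent single-agent analyses [4, 5] also pass through the Poisson equation. They reach functional or quantitative conclusions, under moment conditions on the iterates that are not assumed here. Table 1 compares these routes.

*Table 1: Proofs of CLTs under Markovian sampling. "Local" means that the result holds conditionally on convergence to one of possibly several limits.*

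| Reference | Setting | Treatment of noise | Source of Gaussian limit | Local |
|---|---|---|---|---|
| [2] | Single agent | Two Poisson equations | Martingale array CLT | ✓ |
| [4] | Single agent | Poisson equation | Martingale functional CLT | × |
| [5] | Single agent | Poisson equation | Quantitative martingale CLT | × |
| [1] | UD-SGD | Two Poisson equations | Theorems of [2] | ✓ |
| This paper | UD-SGD | Delay | CLT for finite chains | ✓ |

**Rationale for a Direct Argument:** In $\log^2 n$ steps the chain forgets its state, while the iterate moves by only $O(\gamma_n\log^2n)$. Evaluating the noise at an iterate that old therefore costs nothing on the CLT scale, and it makes the correlations of the noise summable. A weighted sum of the noise then depends continuously on its weights in $\ell^2$. So it suffices to treat piecewise constant weights, which the ordinary Markov chain CLT does.

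The individual devices are known. Conditioning one mixing time into the past is standard in finite-time analysis [8, 9]; see the survey [10]. Truncation and comparison with a linear recursion are classical [11, 12], and Ruppert [13] derived limit theorems by representing the iterate as a weighted sum of dependent disturbances. Conditioning on a limit event rests on Rényi's notion of mixing [14]. What we add is a way of combining them that makes the martingale machinery unnecessary.

**Our Contributions:**

- We prove both CLTs of [1] from two textbook facts about finite chains. The whole proof consists of Appendices B, C.1 and D. The covariances appear directly as integrals, with no Lyapunov equation to solve.
- We prove the last-iterate CLT under weaker hypotheses than those of [1]. One growth condition replaces the two regimes for the communication interval. It allows growing intervals for every step-size exponent, whereas [1, Remark 1] needs $\gamma_n=1/n$.
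- We correct the hypothesis of the averaged CLT. It is stated in [1] for $f\in C^2$, but the result invoked to prove it requires $\nabla f\in C^2$ near the minimizer. For $f\in C^2$ the statement is false (Proposition 3.4). We prove it under a sharp condition that is much weaker than $\nabla f\in C^2$.

## 2 Preliminaries

**Basic Notations:** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a random vector $Y$ and an event $A$, put
$$\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2},\qquad \|Y\|_A=\|1_AY\|_2.$$
Let $\mathbf J=\mathbf 1\mathbf 1^T/N$. The positive constants $C,c$ are deterministic and may change from line to line. They may depend on an event $A$ that has been fixed, but never on time indices.

**Asymptotic Covariance Matrix:** Let $\{X_n\}$ be a finite, irreducible, aperiodic chain with transition matrix $\mathbf P$ and stationary law $\pi$. We use the following two facts.

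**(M1)** There is $\rho\in(0,1)$ such that $\sum_y|\mathbf P^j(x,y)-\pi(y)|\le C\rho^j$ for all $x$ and $j$ [18, Theorem 4.9].

**(M2)** For every vector-valued $g$, the limit $\boldsymbol\Sigma_X(g)=\lim_n n^{-1}\operatorname{Cov}_\pi\big(\sum_{k<n}g(X_k)\big)$ exists. From every initial state,
$$n^{-1/2}\sum_{k<n}\big(g(X_k)-\mathbb E_\pi g\big)\Rightarrow\mathcal N(0,\boldsymbol\Sigma_X(g)).$$
This is [19, Theorem 17.0.1] with the Cramér–Wold device. The covariance may be singular.

**Model Description:** Agents communicate at the deterministic times $n_l=K_1+\dots+K_l$, $l\ge1$, where the $K_l$ are positive integers. At all other times $\mathbf W_n=\mathbf I$. Set $n_0=0$, and for $n\ge1$ define
$$\tau_n=\min\{l:n_l\ge n\},\qquad \bar K_n=\max_{1\le l\le\tau_n}K_l .$$
Let $\Theta_n$ be the $N\times d$ matrix with rows $\theta_n^i$. The initial value $\Theta_0$ is deterministic, or independent of all other randomness.

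**Assumption 2.1 (Gradients).** Every $\nabla F_i(\cdot,x)$ is $L$-Lipschitz. At the minimizer $\theta^*$ under consideration, there is a symmetric matrix $\mathbf H\succeq\mu\mathbf I$, with $\mu>0$, such that
$$R(\theta):=\nabla f(\theta)-\mathbf H(\theta-\theta^*)=o(\|\theta-\theta^*\|)\quad\text{as }\theta\to\theta^*.$$

The expansion holds when $f\in C^2$ and $\nabla^2f(\theta^*)\succeq\mu\mathbf I$, as assumed in [1]. For martingale noise and harmonic steps, such an expansion is known to suffice for the CLT [16].

**Assumption 2.2 (Sampling).** The chains $\{X^i_n\}$ are independent, irreducible and aperiodic, with stationary laws $\pi_i$.

**Assumption 2.3 (Step size and communication interval).** The step sizes are deterministic and positive, and $\gamma_n\sim\gamma_\star n^{-a}$ with $\gamma_\star>0$ and $a\in(1/2,1]$. Moreover, $\bar K_n=o(\gamma_n^{-1/2})$.

Appendix A checks that this covers both regimes of [1].

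**Assumption 2.4 (Stability).** Almost surely, $\sup_n\|\Theta_n\|_F<\infty$.

**Assumption 2.5 (Communication matrices).** The matrices $\mathbf W_{n_l}$ are doubly stochastic, mutually independent, and independent of the chains. There is $C_1\in(0,1)$ with $\|\mathbb E[\mathbf W_{n_l}^T\mathbf W_{n_l}]-\mathbf J\|\le C_1$ for all $l\ge1$.

Assumptions 2.2, 2.4 and 2.5 are those of [1]. The joint chain $X_n=(X_n^1,\dots,X_n^N)$ is finite, irreducible and aperiodic, with stationary law $\pi=\bigotimes_i\pi_i$. It is Markov for the filtration
$$\mathcal F_n=\sigma\big(\Theta_0,\{\mathbf W_k\}_{k\ge0},X_0,\dots,X_n\big),$$
and $\Theta_n$ is $\mathcal F_n$-measurable.

## 3 Asymptotic Analysis of UD-SGD

**Consensus and Almost Sure Convergence:** Call an event $A\in\mathcal F_\infty$ of positive probability *bounded* if $\sup_n\|\Theta_n\|_F$ is at most a constant on $A$. By Assumption 2.4, there are bounded events of probability arbitrarily close to one.

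**Lemma 3.1.** *Under Assumptions 2.1–2.5, every bounded event $A$ satisfies $\|\theta^i_n-\theta_n\|_A\le C\gamma_n\bar K_n$ for all $i$ and $n\ge1$.*

This mean-square estimate is of the kind used in [6], and is proved in Appendix B. It is the only place where the communication pattern enters the proofs.

**Theorem 3.2.** *Let Assumptions 2.1–2.5 hold, and let $\sum_n\gamma_n^2\bar K_n^2<\infty$. Then almost surely $\theta^i_n-\theta_n\to0$ for every $i$, and the distance from $\theta_n$ to $\{\nabla f=0\}$ tends to zero.*

The summability condition holds in both regimes of [1]. The statement in [1] names the local minima as the limit set, but its argument yields the critical set, as here. No more is possible, since a noiseless run started at a saddle stays there. The CLT does not depend on Theorem 3.2. We include it because our tools prove it in a few lines (Appendix C.2).

**Central Limit Theorem:** Put
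$$\mathbf U_i=\boldsymbol\Sigma_{X^i}(\nabla F_i(\theta^*,\cdot)),\qquad \mathbf U=\frac1{N^2}\sum_{i=1}^N\mathbf U_i.$$
Let $\mathbf M=-\mathbf H$ if $a<1$, and $\mathbf M=\mathbf I/(2\gamma_\star)-\mathbf H$ if $a=1$. As in [1], we condition on the event $\mathcal E=\{\theta_n\to\theta^*\}$.

**Theorem 3.3.** *Let Assumptions 2.1–2.5 hold, with $\gamma_\star>1/(2\mu)$ if $a=1$, and let $\mathbb P(\mathcal E)>0$. Under $\mathbb P(\cdot\mid\mathcal E)$ the following hold.*

*(i) The last iterate satisfies*
$$\gamma_n^{-1/2}(\theta_n-\theta^*)\Rightarrow\mathcal N(0,\mathbf V),\qquad \mathbf V=\int_0^\infty e^{\mathbf Mt}\,\mathbf U\,e^{\mathbf Mt}\,dt.$$

*(ii) Suppose that $a<1$, that $\bar K_n=o(n^{a-1/2})$, and that*
$$R(\theta)=o\big(\|\theta-\theta^*\|^{1/a}\big).\tag{2}$$
*Then $\bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k$ satisfies*
$$\sqrt n\,(\bar\theta_n-\theta^*)\Rightarrow\mathcal N(0,\mathbf V'),\qquad \mathbf V'=\mathbf H^{-1}\mathbf U\mathbf H^{-1}.$$

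The proof is in Appendix D. Egorov's theorem gives a bounded event that fills almost all of $\mathcal E$ and on which $\theta_n\to\theta^*$ uniformly. On that event we compare $\theta_n$ with the linear recursion driven by the delayed noise. The linear recursion and its average are weighted sums of that noise, so one lemma gives both Gaussian limits. The comparison needs only the triangle inequality and a scalar recursion.

**Remark 1.** For $a<1$, [1] assumes bounded intervals, so the condition on $\bar K_n$ in (ii) is automatic there. Condition (2) holds whenever the Hessian is Lipschitz near $\theta^*$, because $1/a<2$. In particular, it follows from condition C1 of [1, Theorem D.1], on which the proof in [1] relies.

The next result, proved in Appendix E, shows that (2) cannot be dropped and that its $o$ cannot be replaced by $O$.

**Proposition 3.4.** *For every $a\in(1/2,1)$ there is an instance with $N=d=1$, $K_l=1$, i.i.d. sampling and a strongly convex $f\in C^2$ for which the conclusion of Theorem 3.3(ii) fails. This instance satisfies Assumptions 2.1–2.5, $\mathbb P(\mathcal E)=1$ and $R(\theta)=O(|\theta-\theta^*|^{1/a})$.*

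That averaging can fail without a Lipschitz Hessian was already shown in [17]. Our example locates the threshold within the present model.

**Impact of Each Agent's Sampling Strategy:** Both $\mathbf V$ and $\mathbf V'$ are linear and Loewner-monotone in each $\mathbf U_i$, and neither involves $\{\mathbf W_n\}$. The conclusions that Hu, Ma and Eun draw about linear speedup, network independence and the benefit of improving a single agent therefore extend to the longer intervals of Theorem 3.3.

## 4 Conclusion

The CLT for UD-SGD follows from the CLT for a finite Markov chain once the noise is evaluated at a delayed iterate. The delay and the disagreement among agents enter as a single error of size $\gamma_n(\bar K_n+\log^2n)$. Each limit theorem requires only that this error and the nonlinear remainder be small on its own scale.

## References

[1] J. Hu, Y.-T. Ma and D. Y. Eun. Does worst-performing agent lead the pack? Analyzing agent dynamics in unified distributed SGD. *NeurIPS*, 2024. arXiv:2409.17499.

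[2] G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.*, 19:60–80, 2015.

[3] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[4] X. Li, J. Liang and Z. Zhang. Online statistical inference for nonlinear stochastic approximation with Markovian data. arXiv:2302.07690.

[5] S. T. Kong and R. Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445, 2026.

[6] P. Bianchi, G. Fort and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. Inf. Theory*, 59(11), 2013.

[7] X. Li, J. Liang, X. Chang and Z. Zhang. Statistical estimation and online inference via local SGD. *COLT*, 2022.

[8] J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

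[9] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.

[10] Z. Chen and S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309, 2026.

[11] V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.*, 39:1327–1332, 1968.

[12] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4):838–855, 1992.

[13] D. Ruppert. Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.*, 10(1):178–187, 1982.

[14] A. Rényi. On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.*, 9:215–228, 1958.

[15] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 25:463–483, 1954.

[16] L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. arXiv:1602.05708, 2016.

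[17] Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955, 2024, Section 2.2.

[18] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[19] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[20] Ya. I. Alber, A. N. Iusem and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.*, 81:23–35, 1998.

## Appendix A. Discussion of Assumption 2.3

In the first regime of [1] the intervals are bounded, so every condition we impose on $\bar K_n$ holds.

The second regime requires, among other things, that $a=1$ and $K_{\tau_n}=o(n^q)$ with $q=\frac1{2(L+1)}<\frac12$. Since $\bar K_n=\max_{1\le k\le n}K_{\tau_k}$, we also have $\bar K_n=o(n^q)$. This gives Assumption 2.3 and $\sum_n\gamma_n^2\bar K_n^2<\infty$.

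As a further example, $K_l\asymp l^\beta$ gives $\bar K_n\asymp n^{\beta/(1+\beta)}$. Assumption 2.3 then holds for $0\le\beta<a/(2-a)$, whatever the value of $L$.

## Appendix B. Proof of Lemma 3.1

Let $\Gamma_k$ have rows $\nabla F_i(\theta_k^i,X_k^i)$, and put $\Pi_{kn}=\mathbf W_{n-1}\cdots\mathbf W_k(\mathbf I-\mathbf J)$. Every $\mathbf W_k$ commutes with $\mathbf J$, so unrolling (1) gives
$$(\mathbf I-\mathbf J)\Theta_n=\Pi_{0n}\Theta_0-\sum_{k<n}\gamma_{k+1}\Pi_{kn}\Gamma_k .$$
On $A$, the matrices $\Theta_0$ and $\Gamma_k$ are bounded by a constant. Hence
$$\|\theta_n^i-\theta_n\|_A\le C\sum_{k<n}\gamma_{k+1}\big(\mathbb E\|\Pi_{kn}\|_F^2\big)^{1/2}.\tag{3}$$

For $v\perp\mathbf 1$, Assumption 2.5 gives $\mathbf W_{n_l}v\perp\mathbf 1$ and $\mathbb E\|\mathbf W_{n_l}v\|^2\le C_1\|v\|^2$. Apply this repeatedly to the columns of $\mathbf I-\mathbf J$, using independence. We get $\mathbb E\|\Pi_{kn}\|_F^2\le NC_1^{\nu}$, where $\nu$ counts the communication times in $[k,n)$.

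The interval $[k,n)$ is covered by at most $\nu+1$ intervals $[n_{l-1},n_l)$ with $l\le\tau_n$, so $n-k\le(\nu+1)\bar K_n$. The right side of (3) is therefore at most
$$C\sum_{k<n}\gamma_{k+1}e^{-c(n-k)/\bar K_n}.$$
The terms with $k\ge n/2$ sum to at most $C\gamma_n\bar K_n$. Since $\bar K_n=O(\sqrt n)$, the others sum to at most $Cne^{-c\sqrt n}=O(\gamma_n)$. ∎

## Appendix C. Noise Decomposition and Proof of Theorem 3.2

From now on we translate so that $\theta^*=0$.

### C.1 The delayed noise

Define
$$G(\theta,x)=\frac1N\sum_{i=1}^N\nabla F_i(\theta,x^i)-\nabla f(\theta),\qquad g=G(0,\cdot).$$
The function $G$ is $2L$-Lipschitz in $\theta$, and $\mathbb E_\pi G(\theta,\cdot)=0$ for every $\theta$. Covariances of independent sums add, so $\boldsymbol\Sigma_X(g)=\mathbf U$.

Fix a bounded event $A$. Let $b_n=\lfloor\log^2(n+1)\rfloor$, which is at most $n$, and put
$$r_n=\sup_A\|\theta_{n-b_n}\|,\qquad \hat\theta_n=\theta_{n-b_n}1_{\{\|\theta_{n-b_n}\|\le r_n\}},\qquad \zeta_n=G(\hat\theta_n,X_n).$$
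The numbers $r_n$ are deterministic and bounded. Thus $\hat\theta_n$ is $\mathcal F_{n-b_n}$-measurable, even though $A$ may depend on the entire future. It satisfies $\|\hat\theta_n\|\le r_n$ everywhere, and it equals $\theta_{n-b_n}$ on $A$.

Averaging (1) over the agents gives
$$\theta_{n+1}=\theta_n-\gamma_{n+1}\big(\nabla f(\theta_n)+\zeta_n+e_n\big),\tag{4}$$
where
$$e_n=\frac1N\sum_i\big[\nabla F_i(\theta^i_n,X_n^i)-\nabla F_i(\theta_n,X_n^i)\big]+G(\theta_n,X_n)-G(\hat\theta_n,X_n).$$
On $A$ we have $\|\theta_{k+1}-\theta_k\|\le C\gamma_{k+1}$, and hence $\|\theta_n-\hat\theta_n\|\le Cb_n\gamma_{n+1}$. The Lipschitz bounds and Lemma 3.1 now give
$$\|e_n\|_A\le C\gamma_n(\bar K_n+b_n),\qquad n\ge1.\tag{5}$$

**Lemma C.1 (Covariance inequality).** *Let $\psi(\theta,x)$ be vector-valued and continuous in $\theta$, with $\mathbb E_\pi\psi(\theta,\cdot)=0$ for all $\theta$. Suppose that $\|\psi(\theta,x)\|\le s_k$ whenever $\|\theta\|\le r_k$. Then every finite family of deterministic matrices $B_k$ satisfies*
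$$\Big\|\sum_kB_k\,\psi(\hat\theta_k,X_k)\Big\|_2^2\le C\sum_k\|B_k\|^2s_k^2 .$$

*Proof.* Write $Y_k=\psi(\hat\theta_k,X_k)$ and $\beta_k=\|B_k\|s_k$. For $k\le m$, let $j=\max(k,m-b_m)$. Both $Y_k$ and $\hat\theta_m$ are $\mathcal F_j$-measurable. By (M1) and the bound $\rho^{b_m}\le C(1+m)^{-2}$,
$$\|\mathbb E[Y_m\mid\mathcal F_j]\|\le Cs_m\,\rho^{\min(m-k,\,b_m)}\le Cs_m(1+m-k)^{-2}.$$
Therefore
$$|\mathbb E\langle B_kY_k,B_mY_m\rangle|\le\frac{C\beta_k\beta_m}{(1+m-k)^2}\le\frac{C(\beta_k^2+\beta_m^2)}{(1+m-k)^2}.$$
Sum over $k\le m$. ∎

### C.2 Proof of Theorem 3.2

It suffices to argue on a bounded event $A$. Lemma 3.1 gives $\sum_n\|\theta_n^i-\theta_n\|_A^2<\infty$, which proves consensus.

Let $h_n=\|\nabla f(\theta_n)\|$ and $\psi(\theta,x)=\langle\nabla f(\theta),G(\theta,x)\rangle$. By (4) and the $L$-smoothness of $f$, on $A$ we have
$$\gamma_{n+1}h_n^2\le f(\theta_n)-f(\theta_{n+1})-\gamma_{n+1}\psi(\hat\theta_n,X_n)+C\gamma_{n+1}\big(\|e_n\|+(1+b_n)\gamma_{n+1}\big).$$
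Sum over $n\le m$ and integrate over $A$. The terms in $f$ telescope, the sum involving $\psi$ is bounded in $L^2$ by Lemma C.1, and the rest is summable by (5). Hence $\sum_n\gamma_{n+1}h_n^2<\infty$ almost surely on $A$.

The last step is standard (compare [20]). Since $|h_{n+1}-h_n|\le C\gamma_{n+1}$, the differences $|h_{n+1}^3-h_n^3|\le C\gamma_{n+1}(h_n^2+\gamma_{n+1}^2)$ are summable. So $h_n$ converges, and its limit is zero because $\sum_n\gamma_n=\infty$. Every limit point of the bounded sequence $\theta_n$ is thus critical. ∎

## Appendix D. Proof of Theorem 3.3

By Egorov's theorem and Assumption 2.4, there are bounded events $A\subset\mathcal E$, with $\mathbb P(\mathcal E\setminus A)$ arbitrarily small, on which $\theta_n\to0$ uniformly. The measures $\mathbb P(\cdot\mid A)$ approach $\mathbb P(\cdot\mid\mathcal E)$ in total variation. It therefore suffices to prove both limits under $\mathbb P(\cdot\mid A)$ for each such $A$.

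Fix one, and use the notation of Appendix C.1. Uniform convergence gives $r_n\to0$.

### D.1 Weighted sums of the noise

Let $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$ and $n\varepsilon_n\to T\in(0,\infty]$. Given deterministic $d\times d$ matrices $B_{nk}$, $1\le k\le n$, define
$$\varphi_n(t)=\varepsilon_n^{-1/2}B_{n,\,n-\lfloor t/\varepsilon_n\rfloor}\quad\text{for }0\le t<n\varepsilon_n,$$
and $\varphi_n(t)=0$ for larger $t$. Then $\int\|\varphi_n\|^2=\sum_k\|B_{nk}\|^2$. We say that the array has *profile* $\varphi$ if $\varphi_n\to\varphi$ in $L^2(0,\infty)$. A profile vanishes beyond $T$.

**Lemma D.1.** *If $(B_{nk})$ has profile $\varphi$, then under $\mathbb P(\cdot\mid A)$,*
$$Z_n:=\sum_{k=1}^nB_{nk}\zeta_{k-1}\Rightarrow\mathcal N(0,\mathbf S_\varphi),\qquad \mathbf S_\varphi=\int_0^T\varphi(t)\,\mathbf U\,\varphi(t)^Tdt .$$

*Proof.* **Step functions.** Suppose that $\varphi$ equals a constant $D_j$ on $[t_{j-1},t_j)$, where $0=t_0<\dots<t_m<T$, and vanishes from $t_m$ on. Suppose also that $B_{nk}=\sqrt{\varepsilon_n}\,\varphi((n-k)\varepsilon_n)$.

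The nonzero weights occupy $m$ disjoint blocks $I_{nj}$ of consecutive indices, with $\varepsilon_n|I_{nj}|\to t_j-t_{j-1}$. All these indices exceed $n-t_m/\varepsilon_n$, which tends to infinity. Lemma C.1 with $\psi=G-g$ and $s_k=2Lr_k\to0$ shows that $\|Z_n-\tilde Z_n\|_2\to0$, where
$$\tilde Z_n=\sum_{j=1}^mD_j\sqrt{\varepsilon_n}\sum_{k\in I_{nj}}g(X_{k-1}).$$

Fix $\mathbf u\in\mathbb R^d$, and condition the $j$th summand on the past up to its first sample. By the Markov property and (M2), its conditional characteristic function at $\mathbf u$ tends to
$$\exp\big(-\tfrac12(t_j-t_{j-1})\,\mathbf u^TD_j\mathbf UD_j^T\mathbf u\big).$$
The convergence is uniform, because there are finitely many states. Conditioning successively, from the latest block to the earliest, gives
$$\mathbb E\big[Ye^{\mathrm i\mathbf u^T\tilde Z_n}\big]\to\mathbb E[Y]\,e^{-\mathbf u^T\mathbf S_\varphi\mathbf u/2}$$
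for every bounded $Y$ that is $\mathcal F_k$-measurable for some fixed $k$. Such variables are dense in $L^1(\mathcal F_\infty)$, so the limit also holds for $Y=1_A$. This proves the claim in this case.

**General profiles.** Given $\delta>0$, choose a step function $\varphi'$ as above that is within $\delta$ of $\varphi$ in $L^2$. The array $B'_{nk}=\sqrt{\varepsilon_n}\,\varphi'((n-k)\varepsilon_n)$ has profile $\varphi'$. Let $Z_n'$ be its weighted sum. Lemma C.1 with $\psi=G$ gives $\limsup_n\|Z_n-Z_n'\|_2\le C\delta$. Since $\mathbf S_{\varphi'}\to\mathbf S_\varphi$ as $\delta\to0$, the claim follows. ∎

### D.2 The linear recursion and its covariance

Let $z_0=0$ and $z_n=(\mathbf I-\gamma_n\mathbf H)z_{n-1}-\gamma_n\zeta_{n-1}$. Define
$$\Phi_{kn}=\prod_{j=k+1}^n(\mathbf I-\gamma_j\mathbf H),\qquad t_{kn}=\sum_{j=k+1}^n\gamma_j,\qquad Q_{nk}=\gamma_k\sum_{j=k}^{n-1}\Phi_{kj}.$$
The $Q_{nk}$ are the weights of Polyak and Juditsky [12]. With $\bar z_n=\frac1n\sum_{j<n}z_j$,
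$$\gamma_n^{-1/2}z_n=-\sum_{k=1}^n\gamma_n^{-1/2}\gamma_k\Phi_{kn}\,\zeta_{k-1},\qquad \sqrt n\,\bar z_n=-\sum_{k=1}^nn^{-1/2}Q_{nk}\,\zeta_{k-1}.\tag{6}$$

Put $q_*=\lim_n\mu n\gamma_n$. It equals $\infty$ if $a<1$ and $\mu\gamma_\star$ if $a=1$, so $q_*>1/2$ in both cases. Fix $0<q<q_*$. For all large $j$,
$$\|\mathbf I-\gamma_j\mathbf H\|\le1-\mu\gamma_j,\qquad \mu\gamma_j\ge q\log\tfrac j{j-1},\qquad \|\mathbf I-\gamma_j\mathbf H-e^{-\gamma_j\mathbf H}\|\le C\gamma_j^2.$$
Consequently, for $1\le k\le n$,
$$\|\Phi_{kn}\|\le Ce^{-\mu t_{kn}},\qquad e^{-\mu t_{kn}}\le C_q(k/n)^q,\qquad \|\Phi_{kn}-e^{-t_{kn}\mathbf H}\|\le C\sum_{j>k}\gamma_j^2.\tag{7}$$
The last bound tends to zero as $k\to\infty$. We now find the profiles of the weights in (6) by dominated convergence. In each case $k=n-\lfloor t/\varepsilon_n\rfloor$.

**Last iterate, $a<1$.** Take $\varepsilon_n=\gamma_n$, so that $T=\infty$ and $\varphi_n(t)=(\gamma_k/\gamma_n)\Phi_{kn}$. For fixed $t$ we have $k\sim n$ and $t_{kn}\to t$, so $\varphi_n(t)\to e^{-t\mathbf H}$.

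By (7) with $q=2$, we have $\gamma_k/\gamma_n\le Cn/k\le Ce^{\mu t_{kn}/2}$. Also $t_{kn}\ge c(n-k)\gamma_n\ge c(t-\gamma_n)$. Hence $\|\varphi_n(t)\|\le Ce^{-ct}$. The profile is $e^{-t\mathbf H}$, and $\mathbf S_\varphi=\mathbf V$.

**Last iterate, $a=1$.** Take $\varepsilon_n=1/n$, so that $T=1$ and $\varphi_n(t)=(n/\gamma_n)^{1/2}\gamma_k\Phi_{kn}$. Write $s=1-t\in(0,1)$. Then $s\le k/n\to s$ and $t_{kn}\to\gamma_\star\log(1/s)$, so $\varphi_n(t)\to\sqrt{\gamma_\star}\,s^{\gamma_\star\mathbf H-\mathbf I}$.

For $\frac12<q<\min(1,q_*)$, (7) gives $\|\varphi_n(t)\|\le C(k/n)^{q-1}\le Cs^{q-1}$, which is square integrable. Substituting $s=e^{-v/\gamma_\star}$,
$$\mathbf S_\varphi=\gamma_\star\int_0^1s^{\gamma_\star\mathbf H-\mathbf I}\,\mathbf U\,s^{\gamma_\star\mathbf H-\mathbf I}\,ds=\int_0^\infty e^{\mathbf Mv}\mathbf Ue^{\mathbf Mv}\,dv=\mathbf V.$$

**Average, $a<1$.** Take $\varepsilon_n=1/n$, so that $T=1$ and
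$$\varphi_n(t)=Q_{nk}=\int_0^{(n-k)\gamma_k}\Phi_{kj}\,dv,\qquad j=k+\lfloor v/\gamma_k\rfloor.$$
Since $j/k\le C(1+v)$, we have $t_{kj}\ge c(j-k)\gamma_k(k/j)^a\ge cv^{1-a}-C$. The integrand is thus bounded by $Ce^{-cv^{1-a}}$, and so $\|Q_{nk}\|\le C$.

For fixed $t\in(0,1)$, both $k$ and the upper limit tend to infinity. For fixed $v$ we have $j\sim k$ and $t_{kj}\to v$, so the integrand tends to $e^{-v\mathbf H}$. The profile is therefore the constant $\mathbf H^{-1}$ on $(0,1)$, and $\mathbf S_\varphi=\mathbf V'$.

Lemma D.1 now shows that, under $\mathbb P(\cdot\mid A)$,
$$\gamma_n^{-1/2}z_n\Rightarrow\mathcal N(0,\mathbf V),\qquad\text{and for }a<1,\quad\sqrt n\,\bar z_n\Rightarrow\mathcal N(0,\mathbf V').\tag{8}$$
An array with a profile has bounded $\sum_k\|B_{nk}\|^2$, so Lemma C.1 also gives
$$\|z_n\|_2=O(n^{-a/2}).\tag{9}$$

### D.3 CLT of the last iterate

We use a form of Chung's lemma [15].

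**Lemma D.2.** *Let $0<p\le1/2$. Suppose that the numbers $u_n\ge0$ satisfy, for large $n$,*
$$u_n\le\big(1-(\mu-o(1))\gamma_n\big)u_{n-1}+o(\gamma_nn^{-p}).$$
*Then $u_n=o(n^{-p})$.*

*Proof.* Put $v_n=n^pu_n$. Since $(\frac n{n-1})^p\le1+\frac1{2(n-1)}$ and $q_*>\frac12$, we have $v_n\le(1-c\gamma_n)v_{n-1}+o(\gamma_n)$ for large $n$. For each $\delta>0$ it follows that eventually $(v_n-\delta)^+\le(1-c\gamma_n)(v_{n-1}-\delta)^+$. As $\sum_n\gamma_n=\infty$, we get $\limsup_n v_n\le\delta$. ∎

Let $w_n=\theta_n-z_n$. Subtracting the linear recursion from (4) cancels the noise exactly:
$$w_n=(\mathbf I-\gamma_n\mathbf H)w_{n-1}-\gamma_n\big(R(\theta_{n-1})+e_{n-1}\big).\tag{10}$$
By Assumption 2.1 and uniform convergence, there are deterministic $\delta_n\to0$ with $\|R(\theta_n)\|\le\delta_n\|\theta_n\|$ on $A$. Hence, for large $n$,
$$\|w_n\|_A\le\big(1-(\mu-\delta_{n-1})\gamma_n\big)\|w_{n-1}\|_A+\gamma_n\big(\delta_{n-1}\|z_{n-1}\|_2+\|e_{n-1}\|_A\big).$$
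The last bracket is $o(n^{-a/2})$ by (9), (5) and Assumption 2.3. Lemma D.2 gives
$$\|w_n\|_A=o(n^{-a/2}).\tag{11}$$
Together with (8) and Slutsky's lemma, this proves Theorem 3.3(i).

### D.4 CLT of Polyak–Ruppert averaging

By (9) and (11), $\|\theta_n\|_A=O(n^{-a/2})$. Since $1/a\le2$, condition (2), uniform convergence and Jensen's inequality give
$$\mathbb E\big[1_A\|R(\theta_n)\|\big]\le o(1)\,\|\theta_n\|_A^{1/a}=o(n^{-1/2}).$$
By (5) and $\bar K_n=o(n^{a-1/2})$, we also have $\mathbb E[1_A\|e_n\|]=o(n^{-1/2})$.

By (10), Lemma D.2 applies to $u_n=\mathbb E[1_A\|w_n\|]$ with $p=1/2$. Thus $u_n=o(n^{-1/2})$, and
$$\mathbb E\big[1_A\sqrt n\,\|\bar\theta_n-\bar z_n\|\big]\le n^{-1/2}\sum_{k<n}u_k\to0 .$$
Together with (8), this proves Theorem 3.3(ii). ∎

## Appendix E. Proof of Proposition 3.4

Take $\gamma_n=n^{-a}$ and $\theta_0=0$, and let the $X_n$ be independent uniform signs. Let $F(\theta,x)=f(\theta)+x\theta$, where
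$$f'(\theta)=\theta+R(\theta),\qquad R(\theta)=\tfrac14|\sin\theta|^{1/a}.$$
Since $1<1/a<2$, the function $f''$ is continuous with values in $[\frac12,\frac32]$. Here $\theta^*=0$ and $\mathbf H=\mathbf U=1$.

Each $\theta_{n+1}$ is a convex combination of $\theta_n$ and $-R(\theta_n)-X_n$, so $|\theta_n|\le5/4$. Thus Assumptions 2.1–2.5 hold, as do the assumptions stated in [1]. Theorem 3.2 gives $\theta_n\to0$ almost surely.

We bound $R(\theta_n)$ from both sides. First, $|\theta-\gamma f'(\theta)|\le(1-\gamma/2)|\theta|$ for $0<\gamma\le1$, so
$$\mathbb E\theta_n^2\le(1-\gamma_n/2)\,\mathbb E\theta_{n-1}^2+\gamma_n^2.$$
Since $\gamma_{n-1}/\gamma_n=1+o(\gamma_n)$, induction gives $\mathbb E\theta_n^2\le C\gamma_n$. Hence $R(\theta_n)$ has $L^{2a}$ norm at most $Cn^{-1/2}$.

Second, Theorem 3.3(i) shows that $\mathbb P(|\theta_n|\ge\sqrt{\gamma_n})$ has a positive limit. As $|\sin\theta|\ge|\theta|/2$ for $|\theta|\le5/4$, we get $\mathbb ER(\theta_n)\ge cn^{-1/2}$ for large $n$.

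Unrolling the recursion as in (6) gives
$$\sqrt n\,\bar\theta_n=-n^{-1/2}\sum_{k=1}^nQ_{nk}\big(X_{k-1}+R(\theta_{k-1})\big).$$
Here $0\le Q_{nk}\le C$ and $\frac1n\sum_kQ_{nk}\to1$, by Appendix D.2. The upper bound shows that $\sqrt n\,\bar\theta_n$ is bounded in $L^{2a}$. It is therefore uniformly integrable, because $2a>1$. The lower bound shows that $\limsup_n\mathbb E[\sqrt n\,\bar\theta_n]\le-c$. Every subsequential limit law thus has negative mean, so none is $\mathcal N(0,1)$. ∎

## Appendix F. Limitations

As in [1], stability is assumed, the datasets are finite, and the results give no rate of convergence to the Gaussian law. The delay argument also uses the fact that the transition matrices do not depend on the iterate. This holds for UD-SGD, but it means that our proof does not replace [2] for controlled Markov chains.
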